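\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{Random Critical Values in Tests Post-Model-Selection: A Short Proof of
a Theorem of Leeb and P\"{o}tscher}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short and self-contained proof of a theorem of Leeb and
P\"{o}tscher, by which two natural random critical values for testing
post-model-selection produce a size above the nominal level, uniformly in
sample size. The geometric case analysis on which the original proof rests is
replaced by an inspection of the sign of one linear statistic. We also
observe that the first assertion of the theorem follows from the second.
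\end{abstract}

\section{Introduction}

Suppose a hypothesis is to be rejected for large values of a statistic whose
null distribution involves a nuisance parameter $\beta$. Each value of $\beta$
then has its own $(1-\delta)$-quantile, and the supremum of these quantiles
gives a test of level $\delta$. Three data-dependent substitutes for this
supremum concern us here. The first is the quantile at an estimate of $\beta$,
i.e., the parametric bootstrap. The second is the largest
$(1-\delta+\eta)$-quantile over a $(1-\eta)$-confidence set for $\beta$. It
keeps the level, and originates in the work of Loh (1985), Berger and Boos
(1994), and Silvapulle (1996). The third is the minimum of the second and of
the overall supremum.

Leeb and P\"{o}tscher (2017, Theorem 2) show that the first and the third
choice violate the level, even asymptotically, in a linear regression where
the test is preceded by model selection.\footnote{Results in that paper are
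numbered here as in its arXiv version dated May 15, 2014. See its Section 1
for the history of the three proposals.} We know of no proof other than
theirs. Its difficult step, their Lemma 7, is that the supremum of the
quantiles lies \emph{strictly} above the standard normal quantile. This amounts
to comparing two events: that model selection creates a rejection, and that it
removes one. Leeb and P\"{o}tscher reduce to a positive correlation by symmetry
and then separate two cases. In the harder case they identify the events with
two triangles in the plane, position these by a choice of the nuisance
parameter, and compare their areas and their distances from the origin.

We show that the shape of the two events is immaterial. The null
distributions form an exponential family whose natural statistic, suitably
centered, is positive on the first event and negative on the second. The first
event is therefore the more likely one once the natural parameter is large;
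see Lemma \ref{key} in the Appendix. [Exploiting a sign change in this way is a
classical device, familiar from Neyman and Pearson (1933) and from Karlin and
Rubin (1956). No result from these papers is needed.] The proof is shortened
further in two ways. The density of the post-model-selection statistic is
never computed. And the bootstrap needs no argument of its own, because its
critical value never exceeds the third one.

The rest of the plan is due to Leeb and P\"{o}tscher (2017): rescale the
nuisance parameter, move to its least favorable value, and exhibit additional
rejections there. They trace the use of the least favorable value to Theorem
2.1 in Loh (1985). Counting only those additional rejections that occur in the
larger model is an option mentioned in their Footnote 5.

\section{The Regression Example}

For $n>1$ let
\begin{equation*}
y_{t}=\alpha x_{t1}+\beta x_{t2}+\epsilon_{t}\qquad (1\leq t\leq n),
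\end{equation*}
with independent standard normal errors and a nonrandom regressor matrix
$X=(x_{1},x_{2})$ of rank two. Write $P_{n,\alpha,\beta}$ for the distribution
of the data. Denote the diagonal entries of $(X^{\prime}X/n)^{-1}$ by
$\sigma_{\alpha,n}^{2}$ and $\sigma_{\beta,n}^{2}$, and its off-diagonal entry
by $\rho_{n}\sigma_{\alpha,n}\sigma_{\beta,n}$. Like the theorem to be proved,
we assume $\rho_{n}\equiv\rho\neq0$, so that $s=(1-\rho^{2})^{1/2}$ satisfies
$0<s<1$. [Convergence of $X^{\prime}X/n$ will not be needed.]

Let $(\hat{\alpha},\hat{\beta})$ be the least-squares estimator, let
$\tilde{\alpha}$ be the least-squares estimator of $\alpha$ under the
restriction $\beta=0$, and put
\begin{equation*}
U=\frac{n^{1/2}(\hat{\alpha}-\alpha_{0})}{\sigma_{\alpha,n}},\qquad
R=\frac{n^{1/2}(\tilde{\alpha}-\alpha_{0})}{s\,\sigma_{\alpha,n}},\qquad
Z=\frac{n^{1/2}\hat{\beta}}{\sigma_{\beta,n}}.
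\end{equation*}
Given a fixed cut-off $c>0$, the restricted model is selected if $|Z|\leq c$,
and $H_{0}:\alpha=\alpha_{0}$ is tested against $\alpha>\alpha_{0}$ by means of
\begin{equation*}
T=T_{n}(\alpha_{0})=R\,\mathbf{1}(|Z|\leq c)+U\,\mathbf{1}(|Z|>c).
\end{equation*}
For $0<v<1$ define $c_{n,\beta}(v)$ by
$P_{n,\alpha_{0},\beta}(T>c_{n,\beta}(v))=v$; Lemma \ref{cont} in the Appendix
shows that there is exactly one such number. Let $\Phi$ be the standard normal
cdf. For $0<\eta<\delta$ set $w=\Phi^{-1}(1-\eta/2)>0$ and
$I_{n}=[\hat{\beta}\pm n^{-1/2}\sigma_{\beta,n}w]$. The first and third critical
values of the Introduction are $c_{n,\hat{\beta}}(\delta)$ and
\begin{equation*}
\hat{c}_{n,\eta,\min}(\delta)=\min\Big(\sup_{\beta\in\mathbb{R}}
c_{n,\beta}(\delta),\ \sup_{\beta\in I_{n}}c_{n,\beta}(\delta-\eta)\Big).
\end{equation*}

Sample size can be removed from the problem. The first normal equation gives
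\begin{equation*}
\tilde{\alpha}=\hat{\alpha}+(x_{1}^{\prime}x_{2}/x_{1}^{\prime}x_{1})\hat{\beta}
=\hat{\alpha}-\rho\sigma_{\alpha,n}\hat{\beta}/\sigma_{\beta,n},
\end{equation*}
that is,
\begin{equation}
R=(U-\rho Z)/s.  \label{R}
\end{equation}
Thus $T$ is a fixed function of $(U,Z)$. Under $P_{n,\alpha_{0},\beta}$ this
pair has the distribution
\begin{equation}
P_{\gamma}=N\left(\begin{pmatrix}0\\ \gamma\end{pmatrix},
\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}\right),\qquad
\gamma=n^{1/2}\beta/\sigma_{\beta,n},  \label{law}
\end{equation}
whose density is positive on all of $\mathbb{R}^{2}$. We may therefore write
$c_{n,\beta}(v)=\bar{c}_{\gamma}(v)$. With
$c^{\ast}=\sup_{\gamma\in\mathbb{R}}\bar{c}_{\gamma}(\delta)$ we have
\begin{equation}
c_{n,\hat{\beta}}(\delta)=\bar{c}_{Z}(\delta),\qquad
\hat{c}_{n,\eta,\min}(\delta)=\min\Big(c^{\ast},\
\sup_{|\gamma-Z|\leq w}\bar{c}_{\gamma}(\delta-\eta)\Big).  \label{crit}
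\end{equation}
Both are fixed functions of $Z$, continuous by Lemma \ref{cont}. Since $\gamma$
ranges over $\mathbb{R}$ for each $n$, the sizes of the two tests do not depend
on $n$.

\begin{theorem}[Leeb and P\"{o}tscher]
\label{main}Let $\rho_{n}\equiv\rho\neq0$ and $0<\delta\leq1/2$. The bootstrap
test satisfies
\begin{equation}
\inf_{n>1}\sup_{\beta\in\mathbb{R}}P_{n,\alpha_{0},\beta}
\big(T_{n}(\alpha_{0})>c_{n,\hat{\beta}}(\delta)\big)>\delta,  \label{boot}
\end{equation}
and for every sufficiently small fixed $\eta\in(0,\delta)$
\begin{equation}
\inf_{n>1}\sup_{\beta\in\mathbb{R}}P_{n,\alpha_{0},\beta}
\big(T_{n}(\alpha_{0})>\hat{c}_{n,\eta,\min}(\delta)\big)>\delta.  \label{min}
\end{equation}
\end{theorem}

\begin{proof}
Lemma \ref{key} gives $c^{\ast}>\Phi^{-1}(1-\delta)$. For every sufficiently
small $\eta$ we can thus pick a number $b$ with
\begin{equation}
\Phi^{-1}(1-\delta+\eta)<b<c^{\ast}.  \label{b}
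\end{equation}
As $T=U$ unless $|Z|\leq c$, we have
$P_{\gamma}(T>b)\leq1-\Phi(b)+P_{\gamma}(|Z|\leq c)$. For
$|\gamma|\rightarrow\infty$ this bound tends to $1-\Phi(b)<\delta-\eta$. Hence
there is an $M>c$ such that
\begin{equation}
\bar{c}_{\gamma}(\delta)\leq\bar{c}_{\gamma}(\delta-\eta)<b\qquad
\text{whenever }|\gamma|>M.  \label{far}
\end{equation}
In particular, $c^{\ast}$ is the supremum of $\bar{c}_{\gamma}(\delta)$ over
$[-M,M]$. By Lemma \ref{cont} it is finite and attained at some
$\gamma^{\ast}$, so that $P_{\gamma^{\ast}}(T>c^{\ast})=\delta$.

The test in (\ref{min}) rejects on $\{T>c^{\ast}\}$. It also rejects on
\begin{equation*}
F=\{Z>M+w,\ b<U<c^{\ast}\},
\end{equation*}
where $T=U>b\geq\hat{c}_{n,\eta,\min}(\delta)$ by (\ref{crit}) and (\ref{far}).
The set $F$ is disjoint from $\{T>c^{\ast}\}$, and it is a non-empty open
subset of the $(U,Z)$-plane. The size is consequently at least
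$\delta+P_{\gamma^{\ast}}(F)>\delta$ for every $n$, which gives (\ref{min}).

Finally, $\bar{c}_{Z}(\delta)$ exceeds neither $c^{\ast}$ nor
$\bar{c}_{Z}(\delta-\eta)$. So (\ref{crit}) yields
$c_{n,\hat{\beta}}(\delta)\leq\hat{c}_{n,\eta,\min}(\delta)$, and (\ref{boot})
follows from (\ref{min}).
\end{proof}

\begin{remark}
\normalfont The proof covers every $\eta\in(0,\delta)$ for which (\ref{b}) can
be met, i.e., for which $\Phi^{-1}(1-\delta+\eta)<c^{\ast}$. This is the full
range obtained in Remark 3(i) of Leeb and P\"{o}tscher (2017).
\end{remark}

\section{References}

\ \ \ Berger, R.~L. \& D.~D. Boos (1994): P Values Maximized Over a Confidence
Set for the Nuisance Parameter. \emph{Journal of the American Statistical
Association} 89, 1012-1016.

Karlin, S. \& H. Rubin (1956): The Theory of Decision Procedures for
Distributions with Monotone Likelihood Ratio. \emph{Annals of Mathematical
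Statistics} 27, 272-299.

Leeb, H. \& B.~M. P\"{o}tscher (2017): Testing in the Presence of Nuisance
Parameters: Some Comments on Tests Post-Model-Selection and Random Critical
Values. In S.~E. Ahmed (ed.), \emph{Big and Complex Data Analysis}, Springer,
69-82. arXiv:1209.4543.

Loh, W.-Y. (1985): A New Method for Testing Separate Families of Hypotheses.
\emph{Journal of the American Statistical Association} 80, 362-368.

Neyman, J. \& E.~S. Pearson (1933): On the Problem of the Most Efficient Tests
of Statistical Hypotheses. \emph{Philosophical Transactions of the Royal
Society of London, Series A} 231, 289-337.

Silvapulle, M.~J. (1996): A Test in the Presence of Nuisance Parameters.
\emph{Journal of the American Statistical Association} 91, 1690-1693.

\appendix

\section{Appendix}

The first lemma is routine; cf.\ Lemma 6 in Leeb and P\"{o}tscher (2017).

\begin{lemma}
\label{cont}For $0<v<1$ the equation $P_{\gamma}(T>x)=v$ has a unique solution
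$x=\bar{c}_{\gamma}(v)$. It is decreasing in $v$ and continuous in $\gamma$.
\end{lemma}

\begin{proof}
The function $x\mapsto P_{\gamma}(T>x)$ is continuous because $U$ and $R$ have
no atoms. It is strictly decreasing because $\{Z>c,\ x<U<x^{\prime}\}$ has
positive probability for $x<x^{\prime}$. This gives existence, uniqueness, and
monotonicity in $v$. Moreover, $x<\bar{c}_{\gamma}(v)<x^{\prime}$ is equivalent
to $P_{\gamma}(T>x)>v>P_{\gamma}(T>x^{\prime})$. These inequalities define an
open set of $\gamma$'s, since the probability of a fixed event under
(\ref{law}) is continuous in $\gamma$.
\end{proof}

\bigskip

The second lemma has the same statement as their Lemma 7(i).

\begin{lemma}
\label{key}Let $\rho\neq0$, $0<\delta\leq1/2$, and $q=\Phi^{-1}(1-\delta)$.
Then $P_{\gamma}(T>q)>\delta$, and hence $\bar{c}_{\gamma}(\delta)>q$, for some
$\gamma$.
\end{lemma}

\begin{proof}
Since $P_{\gamma}(U>q)=\delta$, we have
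$P_{\gamma}(T>q)-\delta=P_{\gamma}(G)-P_{\gamma}(L)$, where
\begin{equation*}
G=\{|Z|\leq c,\ U\leq q<R\},\qquad L=\{|Z|\leq c,\ R\leq q<U\}.
\end{equation*}
Here $P_{0}(G)>0$. Indeed, at a point with $U=q$, $|Z|<c$, and $\rho Z<0$,
(\ref{R}) gives $R>q/s\geq q$, so $G$ contains a half-disc centered at that
point.

The statistic
\begin{equation*}
S=(R-q)-s(U-q)
\end{equation*}
is positive on $G$ and negative on $L$. Take $\gamma=-\rho s\lambda$ with
$\lambda>0$. Because (\ref{R}) gives $R-sU=-\rho(Z-\rho U)/s$, the likelihood
ratio in (\ref{law}) is
\begin{equation*}
\frac{dP_{\gamma}}{dP_{0}}
=\exp\left(\frac{\gamma(Z-\rho U)}{s^{2}}-\frac{\gamma^{2}}{2s^{2}}\right)
=k_{\lambda}e^{\lambda S}
\end{equation*}
with a constant $k_{\lambda}>0$. Therefore
\begin{equation*}
\frac{P_{\gamma}(T>q)-\delta}{k_{\lambda}}
=\int_{G}e^{\lambda S}\,dP_{0}-\int_{L}e^{\lambda S}\,dP_{0}.
\end{equation*}
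The second integral is at most $1$, while the first tends to infinity as
$\lambda\rightarrow\infty$, by monotone convergence. The difference is thus
positive for large $\lambda$.
\end{proof}

\begin{remark}
\normalfont The assumption $\delta\leq1/2$ served only to produce a point with
$U=q<R$ and $|Z|<c$. By (\ref{R}) such a point exists whenever
$(1-s)q>-|\rho|c$. Lemma \ref{key} and Theorem \ref{main} therefore hold, with
the same proofs, on the larger range
\begin{equation*}
0<\delta<\Phi\big(|\rho|c/(1-s)\big).
\end{equation*}
For Lemma \ref{key} this range is exact: if $(1-s)q\leq-|\rho|c$, then
$U\leq q<R$ forces $\rho Z=U-sR<-|\rho|c$, so that $G$ is empty and
$P_{\gamma}(T>q)\leq\delta$ for all $\gamma$.
\end{remark}

\end{document}
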